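\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Approximation Threshold of\\ Chance-Constrained Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint requires that the random weight of a solution exceeds a budget with probability at most $\alpha$. Known guarantees for maximizing a monotone submodular function under such a constraint either restrict the weight distributions or allow the constraint to be violated. We determine the best ratio achievable for arbitrary independent, nonnegative, finitely supported weights when no violation is allowed. For every fixed $\alpha\in(0,1)$ it is $1/2$. A deterministic greedy algorithm, run on polynomially many surrogate constraints, achieves $1/2-\eps$. Achieving $1/2+\eps$ is NP-hard even for linear objectives, so the result also settles the chance-constrained knapsack problem. If a cardinality constraint is added, the threshold for submodular objectives drops to exactly $(e-1)/(2e-1)$.
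\end{abstract}

\section{Introduction}

Resources often have to be committed before their costs are known. When exceeding the budget is disruptive, bounding the expected cost is not enough, and one bounds the probability of an overrun. Doerr, Doerr, Neumann, Neumann and Sutton~\cite{DDNNS} studied such chance constraints for monotone submodular objectives. Their problem is
\begin{equation}\label{eq:problem}
\max\{f(S): S\subseteq V,\ \Pr[W(S)>B]\le\alpha\},
\end{equation}
where $W(S)$ is the sum of the independent random weights of the elements of $S$. They analyzed greedy algorithms that replace the probability by a Chernoff or Chebyshev bound. For uniform weights of equal dispersion and growing $B$, they obtained a fraction $(1/2-o(1))(1-1/e)$ of the deterministic optimum.

With deterministic weights, the best polynomial-time ratio is $1-1/e$ unless P${}={}$NP~\cite{Feige,Sviridenko}. We ask what takes the place of this number in~\eqref{eq:problem}, when the distributions are arbitrary and the algorithm has to meet the same constraint as the optimum.

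\subsection{Our Results}

We show that \emph{for every fixed $\alpha\in(0,1)$, the approximation threshold of~\eqref{eq:problem} is $1/2$}. Theorem~\ref{thm:alg} gives a deterministic polynomial-time $(1/2-\eps)$-approximation that relaxes neither $B$ nor $\alpha$. The distributions are given as finite tables, with no assumption on their moments, support sizes or smallest probabilities. Theorem~\ref{thm:hard} shows that a $(1/2+\eps)$-approximation is NP-hard even for linear $f$. Linear and submodular objectives thus have the same threshold, and the chance-constrained knapsack problem has no approximation scheme unless P${}={}$NP.

We also settle the problem with an additional cardinality constraint. Its threshold is $(e-1)/(2e-1)\approx0.387$ (Theorem~\ref{thm:card}). With deterministic weights, such an extra constraint leaves the threshold unchanged~\cite{KST}.

The difficulty is that a few valuable elements can use up all but an exponentially small part of the tolerance $\alpha$. Estimates with additive error are then useless, although $\alpha$ is a constant. Our algorithm sets aside a constant number of elements of an optimal solution, and the analysis distinguishes three possibilities for the remainder.
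\begin{itemize}
\item If large weights occur with noticeable probability, dropping a cheap part of the remainder frees a constant amount of tolerance.
\item If small weights add up to a noticeable part of $B$, constantly many linear constraints control the relevant tail probabilities with no additive error, however small they are.
\item Otherwise the remainder has negligible expected weight. A greedy algorithm then recovers almost all of its value, provided that it gives up the elements set aside.
\end{itemize}
The first two cases give a ratio close to $1-1/e$. The third gives $1/2$, and it is the case that the hardness proof exploits.

\subsection{Related work}

Yan et al.~\cite{Yan} extended the greedy analysis of~\cite{DDNNS} to uniform weights with different dispersions, and obtained the ratio $1/2-o(1)$ in their setting. Chen and Maehara~\cite{CM} treated normal weights, and also arbitrary distributions under a relaxed constraint.

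More is known for linear objectives. Kleinberg, Rabani and Tardos~\cite{KRT} gave an $O(\log(1/\alpha))$-approximation without relaxation for weights with a single nonzero value. Approximation schemes exist for Poisson~\cite{GI} and normal~\cite{GR} weights, and for arbitrary distributions if both $B$ and $\alpha$ are relaxed~\cite{BGK,LY}. De~\cite{De} keeps $B$ exact and relaxes $\alpha$ for several classes of distributions. He also remarks that he knows no hardness result beyond those inherited from the deterministic knapsack problem. For arbitrary distributions and an exact constraint, we know of no earlier ratio that is independent of $\alpha$, even for linear $f$.

We use several known ideas. The separation of small and large weights goes back to~\cite{KRT,GI}, and Li and Yuan~\cite{LY} applied compound Poisson approximation to knapsack problems. As in~\cite{KST}, we enumerate valuable elements so that a few others can be discarded. Our greedy subroutine is a variant of the algorithm of Azar and Gamzu~\cite{AG}.

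Section~\ref{sec:prelim} describes the problem and our tools. Section~\ref{sec:cond} derives linear conditions for meeting a chance constraint. Section~\ref{sec:main} proves that the threshold is $1/2$, and Section~\ref{sec:card} adds the cardinality constraint.

\section{Chance-Constrained Submodular Functions}\label{sec:prelim}

Let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. We may assume $f(\emptyset)=0$. The weights $W(v)$, $v\in V$, are independent and nonnegative. Each is given by a finite list of values and probabilities, written as fractions in binary. We put $W(S)=\sum_{v\in S}W(v)$ and use the same convention for all other quantities attached to elements. Let
\[
F_S(y)=\Pr[W(S)\le y].
\]
A set $S$ is \emph{feasible} if $F_S(B)\ge1-\alpha$, and $\OPT$ is the largest value of a feasible set.

After scaling, the weights and $B\ge1$ are integers. Replacing $W(v)$ by $\min\{W(v),B+1\}$ does not change which sets are feasible, so we assume $W(v)\le 2B$. Let $N$ be the length of the resulting input. Every possible outcome of the vector of weights has probability at least $2^{-N}$.

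Throughout, $\alpha\in(0,1)$ is a fixed rational. For the algorithm we assume that $1/\eps\ge60$ is an integer, and we put $\beta=\eps/4$. A \emph{constant} may depend on $\alpha$ and $\eps$.

\subsection{Greedy Algorithm}

Algorithm~\ref{alg:greedy} extends a given set $G$ subject to at most $L$ linear budgets. It ranks elements by their gain per unit of a weighted average of the costs. We call the elements of the set $V'$ in line~1 \emph{admissible}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$G\subseteq V$ and nonnegative costs $c_1,\dots,c_l$ with $1\le l\le L$, each with budget $1$.}
$V'\leftarrow\{v\in V\setminus G: c_j(v)\le\eps^2/L\text{ for all }j\}$\;
$S\leftarrow\{v\in V':c_j(v)=0\text{ for all }j\}$, and $y_j\leftarrow1$ for all $j$\;
\While{$S\ne V'$ and $\max_jc_j(S)\le1-\eps$}{
$\kappa\leftarrow\sum_jy_jc_j/\sum_jy_j$\;
$v^*\leftarrow\argmax_{v\in V'\setminus S}\,(f(G\cup S\cup\{v\})-f(G\cup S))/\kappa(v)$\;
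$S\leftarrow S\cup\{v^*\}$, and $y_j\leftarrow y_j(1+Lc_j(v^*)/\eps)$ for all $j$\;}
\Return{$S$}\;
\caption{Greedy algorithm for several budgets}\label{alg:greedy}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
The output $S$ satisfies $c_j(S)\le1$ for all $j$. If $r>0$ and $Q\subseteq V'$ satisfies $c_j(Q)\le r$ for all $j$, then $f(G\cup S)\ge(1-e^{-(1-3\eps)/r})f(G\cup Q)$.
\end{lemma}

\begin{proof}
The first claim holds because admissible elements cost at most $\eps$. The second is clear if $S=V'$, so assume that $c_j(S)>1-\eps$ at the end for some $j$.

In every iteration $\kappa(Q)\le r$. By submodularity, the gain is at least $\kappa(v^*)/r$ times the current gap $f(G\cup Q)-f(G\cup S)$. The final gap is therefore at most $e^{-\Sigma/r}f(G\cup Q)$, where $\Sigma$ is the sum of the numbers $\kappa(v^*)$ over all iterations.

Let $t=L/\eps$. An iteration multiplies $\sum_iy_i$ by $1+t\kappa(v^*)$. Since $\ln(1+x)\ge(1-\eps)x$ on $[0,\eps]$, we get $(1-\eps)^2t\le\ln y_j\le\ln L+t\Sigma$. Hence $\Sigma\ge1-3\eps$.
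\end{proof}

\subsection{Concentration Bounds}

A sum of independent variables with values in $[0,\theta]$ and total mean $\mu$ has variance at most $\theta\mu$. We use this together with Chebyshev's inequality. Lower bounds on tail probabilities come from Cram\'er's change of measure. The measure \emph{tilted by $e^{\lambda X}$} has density $e^{\lambda X}/E[e^{\lambda X}]$, and independent summands of $X$ remain independent under it. The tilted mean and variance of $X$ are the first two derivatives of $\lambda\mapsto\ln E[e^{\lambda X}]$. We need two more known results.

\begin{theorem}[Le Cam~\cite{LeCam}, see also~\cite{LY}]\label{thm:lecam}
Let $X_1,\dots,X_n$ be independent nonnegative integer variables. Their sum is within total variation distance $\sum_i\Pr[X_i>0]^2$ of $\sum_{k\ge1}kP_k$, where the $P_k$ are independent Poisson variables with means $\sum_i\Pr[X_i=k]$.
\end{theorem}

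\begin{theorem}[Li and Shi~\cite{LS}]\label{thm:lishi}
Given the distributions of independent, finitely supported integer variables $X_i$, an integer $y$ and $\delta>0$, one can deterministically compute $\Pr[\sum_iX_i\le y]$ up to a factor $1\pm\delta$ in time polynomial in the input length and $1/\delta$.
\end{theorem}

\section{Chance Constraint Conditions}\label{sec:cond}

We look for a few linear constraints which ensure that a set $S$ is about as safe as a given set $R$. Fix a positive rational $\zeta\le\min\{e^{-24/\beta^4},\,\alpha\eps/24,\,(1-\alpha)/2\}$, and let
\[
\sigma=\eps\zeta B/8,\qquad K=\lceil192/(\eps^2\zeta^3)\rceil,\qquad\theta=B/K.
\]
These choices give
\begin{equation}\label{eq:const}
3\theta B\le\zeta\sigma^2\qquad\text{and}\qquad\zeta^\beta<\beta/2.
\end{equation}
An element $v$ \emph{jumps} if $W(v)>\theta$, and $q(v)$ is the probability of this event. Any $K$ jumps together exceed $B$. Let $A(v)$, $v\in V$, be independent variables distributed as $W(v)$ conditioned on $W(v)\le\theta$, with $A(v)=0$ if $q(v)=1$. Then $W(v)$ stochastically dominates $A(v)$.

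Let $\mathcal D$ be the following family of nonnegative cost functions of $v$.
\begin{enumerate}
\item The constant $1$ and the expected weight $E[W(v)]$.
\item $E[\min\{W(v),y\}]$, $\Pr[W(v)>y]$ and $\Pr[W(v)>y]^2$, where $y$ is $0$ or a possible value of some weight.
\item $\psi_\lambda(v)=-\ln E[e^{-\lambda W(v)}]$ and $\psi_\lambda(v)^2$, where $\lambda\in[\beta/(4B),4N/\beta]$ is an integer power of $1+\beta$.
\item The largest possible value of $A(v)$, and $\ln E[e^{\lambda A(v)}]$, where $\lambda\in[0,N/\sigma]$ is a multiple of $1/B$.
\item $p_j(v)=\Pr[t_j<W(v)\le t_j+\sigma/K]$, where $t_j=\theta+j\sigma/K$ for integers $0\le j\le2BK/\sigma$. We call this event a jump of \emph{type} $j$.
\end{enumerate}
The family has polynomial size. A \emph{surrogate of size $L$ for $R\subseteq V$} is given by a set $\mathcal C\subseteq\mathcal D$ with $1\le|\mathcal C|\le L$. Its \emph{solutions} are the sets $S\subseteq V$ with
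\begin{equation}\label{eq:surrogate}
c(S)\le(1-\eps)\min_{|U|\le L}c(R\setminus U)\qquad\text{for all }c\in\mathcal C.
\end{equation}
Solutions need not be subsets of $R$. Enlarging $\mathcal C$ or $L$ only strengthens~\eqref{eq:surrogate}, so two surrogates for $R$ can be merged into one.

Our first condition has an additive error.

\begin{lemma}\label{lem:additive}
Let $\delta\in(0,1)$ be a constant. Every $R\subseteq V$ has a surrogate of constant size whose solutions satisfy $F_S(y)\ge F_R(y)-\delta$ for all $y$.
\end{lemma}

\begin{proof}
Let $M=20/(\eps^2\delta)$ and $\nu_X(y)=\sum_{v\in X}\Pr[W(v)>y]$. Let $\tau$ be the least nonnegative integer with $\nu_R(\tau)\le M$. Split each weight into $W'(v)=\min\{W(v),\tau\}$ and $W''(v)=W(v)-W'(v)$. By the minimality of $\tau$, we have $\mu:=E[W'(R)]\ge M\tau$.

Include the cost $E[W'(v)]$ in $\mathcal C$, so that $E[W'(S)]\le(1-\eps)\mu$. Let $\mu'=(1-\eps/2)\mu$. By Chebyshev's inequality, each of the events $W'(S)>\mu'$ and $W'(R)<\mu'$ has probability at most $4/(\eps^2M)=\delta/5$. (If $\tau=0$, both are impossible.)

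Obtain $Q$ from $R$ by deleting the elements with $\Pr[W(v)>\tau]>\delta/(5M)$. There are at most $5M^2/\delta$ of them, and we take $L$ at least this large. Include the cost $\Pr[W(v)>\tau]^2$. Its sum over $Q$, and hence over $S$, is at most $\delta/5$. For $0\le j\le\lceil5M/\delta\rceil$, include the cost $\Pr[W(v)>y_j]$, where $y_j\ge\tau$ is the least integer with $\nu_Q(y_j)\le j\delta/5$. For an integer $y\ge\tau$ and $j=\lceil5\nu_Q(y)/\delta\rceil$ we have $y\ge y_j$, and so
\[
\nu_S(y)\le\nu_S(y_j)\le\nu_Q(y_j)\le\nu_Q(y)+\delta/5.
\]

Let $\Pi$ be a Poisson counting process of rate one. For $X\in\{S,Q\}$, Theorem~\ref{thm:lecam} shows that $W''(X)$ is within distance $\delta/5$ of $C_X=\sum_{y\ge\tau}\Pi(\nu_X(y))$. With probability at least $1-\delta/5$ we have $\Pi(\delta/5)=0$, and then
\[
C_S\le\sum_{y\ge\tau}\big(\Pi(\nu_Q(y)+\delta/5)-\Pi(\delta/5)\big).
\]
The right-hand side is distributed as $C_Q$. Since $W''(Q)\le W''(R)$, we conclude that
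\begin{align*}
\Pr[W(S)>y]&\le\Pr[W''(S)>y-\mu']+\delta/5\\
&\le\Pr[W''(R)>y-\mu']+4\delta/5\le\Pr[W(R)>y]+\delta.\qedhere
\end{align*}
\end{proof}

The next two conditions have no additive error. We need the lower tail as well as the upper one: the other elements of a solution may leave very little room for $R$, and feasibility may depend on the tiny probability that $R$ fits nevertheless.

\begin{lemma}\label{lem:lower}
Let $b\in[0,B]$ be an integer with $0<F_R(b)\le\zeta$. Then $R$ has a surrogate of constant size whose solutions satisfy $F_S(b)\ge F_R(b)^{1-\beta}$.
\end{lemma}

\begin{proof}
Let $x=b+1/2$ and $\ell=-\ln F_R(b)$, so that $24/\beta^4\le\ell\le N$. For all $\lambda\ge0$ we have $E[e^{-\lambda W(R)}]\ge e^{-\lambda x-\ell}$, that is, $\psi_\lambda(R)\le\lambda x+\ell$.

Let $\lambda_0<\dots<\lambda_s$ be the consecutive powers of $1+\beta$ with $\lambda_0\le\beta\ell/x<\lambda_1$ and $\lambda_{s-1}<\ell/(\beta x)\le\lambda_s$. Their number is bounded by a constant, and they lie in the range allowed in $\mathcal D$. Include the costs $\psi_{\lambda_0}(v),\dots,\psi_{\lambda_s}(v)$ and $\psi_{\lambda_s}(v)^2$, and take $L\ge36/\beta^5$. Since $\psi_\lambda$ is nondecreasing in $\lambda$, rounding $\lambda$ up to the next $\lambda_j$ gives
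\[
\psi_\lambda(S)\le(1-\eps)(1+\beta)(\lambda x+\ell)\le(1-3\beta)(\lambda x+\ell)\qquad(0\le\lambda\le\lambda_s).
\]
On this interval, $H(\lambda)=\psi_\lambda(S)-(1-\beta)\lambda x$ is therefore at most $(1-3\beta)\ell-2\beta\lambda x$. In particular $H(\lambda_s)<0=H(0)$. Fix a maximizer $\lambda$ of $H$ on $[0,\lambda_s]$. Then $H'(\lambda)\le0$ and $\lambda H'(\lambda)=0$.

Tilt by $e^{-\lambda W(S)}$, and write $\tilde E$ for the tilted expectation. The two conditions on $H'$ say that
\[
\tilde E[W(S)]\le(1-\beta)x\qquad\text{and}\qquad\tilde E[\lambda W(S)]=(1-\beta)\lambda x.
\]
To bound the variance, let $v\in S$ and $X=\lambda W(v)-\psi_\lambda(v)$. Then $X\ge-\psi_\lambda(v)$ and $\tilde E[e^X]=1$. The pointwise bound $X^2\le2(e^X-1-X)+\psi_\lambda(v)^2$ yields $\tilde E[X^2]\le2\psi_\lambda(v)+\psi_\lambda(v)^2$. We have $\psi_{\lambda_s}(R)\le3\ell/\beta$, and after deleting the $L$ largest terms of this sum, the squares of the others add up to at most $(3\ell/\beta)^2/L$. By~\eqref{eq:surrogate}, the tilted variance of $\lambda W(S)$ is thus at most
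\[
6\ell/\beta+9\ell^2/(\beta^2L)\le\beta^3\ell^2/2.
\]
By Markov's inequality, $W(S)\le x$ has tilted probability at least $\beta$. By Chebyshev's inequality, $\lambda W(S)<(1-\beta)\lambda x-\beta\ell$ has tilted probability at most $\beta/2$. Undoing the tilt and using~\eqref{eq:const}, we get
\[
F_S(b)=\tilde E\big[e^{\lambda W(S)-\psi_\lambda(S)}\mathbf 1_{W(S)\le x}\big]
\ge\frac\beta2e^{-H(\lambda)-\beta\ell}\ge\frac\beta2e^{-(1-2\beta)\ell}\ge e^{-(1-\beta)\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Let $m=E[A(R)]$. Suppose that $\zeta B\le m\le2B$, that $q(R)\le\zeta$, and that $E[W(v)]\le\sigma/K$ for all $v\in R$. Then $R$ has a surrogate of constant size whose solutions satisfy
\[
\Pr[W(S)>y]\le(1-\eps/2)\Pr[W(R)>y]\qquad\text{whenever }m-2\sigma\le y\le B.
\]
\end{lemma}

\begin{proof}
Take $L\ge K$ and define the nonincreasing function
\[
g(x)=\min_{|U|\le K}\Pr[A(R\setminus U)>x].
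\]
We have $\eps m\ge8\sigma$, and $E[A(R\setminus U)]\ge m-\sigma$ for $|U|\le K$. Chebyshev's inequality and~\eqref{eq:const} give
\begin{equation}\label{eq:bulk}
g(x)\ge1-\zeta\qquad(x\le m-2\sigma).
\end{equation}

\emph{Step 1: the weight without jumps.} We choose costs that enforce
\begin{equation}\label{eq:small}
\Pr[A(S)>x-\sigma]\le g(x)/2\qquad(m-2\sigma\le x\le B).
\end{equation}
Consider the constantly many points $z\in\{m,m+\sigma,m+2\sigma,\dots\}$ with $z\le2B$. For every $x$ in~\eqref{eq:small}, one of them lies in $[x,x+2\sigma]$. So it suffices to enforce $\Pr[A(S)>z-3\sigma]\le g(z)/2$ for each $z$. Fix $z$, and let $Q=R\setminus U$ attain the minimum in $g(z)$.

Suppose first that $A(Q)$ never exceeds $z+2\sigma$. Include the largest possible value of $A(v)$ as a cost. Then $A(S)\le(1-\eps)(z+2\sigma)\le z-3\sigma$ holds surely.

Otherwise, let $\Lambda(\lambda)=\ln E[e^{\lambda A(Q)}]$. Since $\Lambda'(0)\le m\le z$, there is $\lambda>0$ with $\Lambda'(\lambda)=z+\sigma$. On $[0,\lambda]$ we have $\Lambda''\le\theta\Lambda'\le3\theta B\le\zeta\sigma^2$. As $\Lambda'$ grows by at least $\sigma$ on this interval, $\lambda\sigma\ge1/\zeta$. Convexity and the largest outcome of $A(Q)$ give
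\[
\lambda(z+\sigma)\ge\Lambda(\lambda)\ge\lambda(z+2\sigma)-N,
\]
so $\lambda\le N/\sigma$. After tilting by $e^{\lambda A(Q)}$, the event $z<A(Q)<z+2\sigma$ has probability at least $1-\zeta\ge1/2$. Hence
\[
g(z)\ge\tfrac12\exp\big(\Lambda(\lambda)-\lambda(z+2\sigma)\big).
\]
Include the cost $\ln E[e^{\lambda'A(v)}]$ with $\lambda'=\lfloor\lambda B\rfloor/B$. The Chernoff bound gives
\begin{align*}
\Pr[A(S)>z-3\sigma]&\le\exp\big((1-\eps)\Lambda(\lambda')-\lambda'(z-3\sigma)\big)\\
&\le\exp\big((1-\eps)\Lambda(\lambda)-\lambda(z-3\sigma)+2\big).
\end{align*}
By Jensen's inequality, $\eps\Lambda(\lambda)\ge\eps\lambda(m-\sigma)\ge7\lambda\sigma$. The last bound is therefore at most $2e^{2-2\lambda\sigma}g(z)\le g(z)/2$. This proves~\eqref{eq:small}. Together with~\eqref{eq:bulk}, it implies
\begin{equation}\label{eq:all}
\Pr[A(S)>x-\sigma]\le g(x)/(1-\zeta)\qquad(x\le B).
\end{equation}

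\emph{Step 2: the jumps.} Include all costs $p_j$, and let $\pi_j=\min_{|U|\le K}p_j(R\setminus U)$. Then $p_j(S)\le(1-\eps)\pi_j$.

Let $v_1,\dots,v_k\in R$ be distinct, with $0\le k\le K$. The probability that exactly these elements of $R$ jump, with types $j_1,\dots,j_k$, is at least $(1-\zeta)\prod_ip_{j_i}(v_i)$. Given this event, the weight of the other elements is distributed as $A(R\setminus\{v_1,\dots,v_k\})$. Summing over $v_k,\dots,v_1$ in turn gives
\[
\Pr[W(R)>y]\ge(1-\zeta)\sum_{k=0}^K\frac1{k!}\sum_{j_1,\dots,j_k}\Big(\prod_{i=1}^k\pi_{j_i}\Big)\,g\Big(y-\sum_{i=1}^kt_{j_i}\Big).
\]
A jump of type $j$ has size at most $t_j+\sigma/K$, so the same decomposition for $S$ gives
\[
\Pr[W(S)>y]\le\sum_{k=0}^K\frac1{k!}\sum_{j_1,\dots,j_k}\Big(\prod_{i=1}^kp_{j_i}(S)\Big)\Pr\Big[A(S)>y-\sum_{i=1}^kt_{j_i}-\sigma\Big].
\]
Here the terms with $k=K$ cover, by a union bound, all outcomes with at least $K$ jumps, because their last factor equals $1$.

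Each term of the second sum is at most $(1-\eps)/(1-\zeta)$ times the corresponding term of the first. For $k=0$ this follows from~\eqref{eq:small}. For $k\ge1$ it follows from~\eqref{eq:all} and $p_j(S)\le(1-\eps)\pi_j$. Finally, $(1-\eps)/(1-\zeta)^2\le1-\eps/2$.
\end{proof}

\section{Arbitrary Independent Weights}\label{sec:main}

\subsection{The Approximation Algorithm}

Fix a positive rational constant
\[
\delta\le\min\Big\{\frac\eps2,\ \frac{1-\alpha}2\big(1-e^{-\eps\zeta/(2K)}\big)^K\Big\}.
\]
Let $L$ be an integer constant larger than the sum of the size bounds in Lemmas~\ref{lem:additive}--\ref{lem:upper}, and put
\[
\eta=\min\Big\{\frac{\eps\zeta}{8K^2},\ \frac{\alpha\eps^3}{8L^2}\Big\},\qquad h=\frac9{(1-\alpha)\eta}.
\]

\paragraph{Testing feasibility.} Applying Theorem~\ref{thm:lishi} both to the variables $W(v)$ and to the variables $2B-W(v)$, we can compute numbers $\widehat F_S(y)$ with
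\begin{equation}\label{eq:test}
0\le F_S(y)-\widehat F_S(y)\le\delta\min\{F_S(y),1-F_S(y)\}.
\end{equation}
For $|G|\le h$ and $S\subseteq V\setminus G$, the pair $(G,S)$ \emph{passes the test} if $E[\widehat F_S(B-W(G))]\ge1-\alpha$. Since $h$ is a constant, this expectation has polynomially many terms and can be evaluated exactly. If the pair passes, then $G\cup S$ is feasible. For $S=\emptyset$ the converse holds too.

\paragraph{Rounding the costs.} For $c\in\mathcal D$, all nonzero values $c(v)$ lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. In polynomial time we compute rationals $\tilde c(v)\in[c(v),(1+\beta)c(v)]$. (For $\psi_\lambda$, first factor out the smallest value of $W(v)$.) Let $\Gamma$ be a set of polynomially many consecutive powers of $1+\beta$. It starts below $\alpha B/4$ and below all positive $\tilde c(v)$, and it ends above $B$ and above all $\tilde c(V)$.

\begin{algorithm}[ht]
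\ForEach{$G\subseteq V$ with $|G|\le h$}{
record $G$ if $(G,\emptyset)$ passes the test\;
\ForEach{$\mathcal C\subseteq\mathcal D$ with $1\le|\mathcal C|\le L$ and $(b_c)_{c\in\mathcal C}\in\Gamma^{\mathcal C}$}{
$S\leftarrow$ output of Algorithm~\ref{alg:greedy} for $G$ and the costs $\tilde c/b_c$, $c\in\mathcal C$\;
record $G\cup S$ if $(G,S)$ passes the test\;}}
\Return{a recorded set of largest value}\;
\caption{Greedy algorithm with enumerated surrogates}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} runs in polynomial time and returns a feasible set. To analyze its value, fix a feasible set $T$ with $f(T)>0$. Order $T$ arbitrarily, and let $\omega(v)\ge0$ be the marginal gain of $v$ over its predecessors. Then $\omega(T)=f(T)$, and submodularity gives $f(X)\ge\omega(X)$ for all $X\subseteq T$. Define
\[
G^*=\{v\in T:\omega(v)>\eta f(T)\text{ or }E[W(v)]>\eta B\},\qquad R=T\setminus G^*.
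\]
If $E[W(T)]\ge2B$, Chebyshev's inequality gives $1-\alpha\le F_T(B)\le8B/E[W(T)]$. So in all cases $E[W(T)]\le8B/(1-\alpha)$, and hence $|G^*|\le h$.

\begin{lemma}\label{lem:run}
Let $G\subseteq G^*$ and $Q\subseteq R$, and fix a surrogate of size $L$ for $Q$. Some iteration of Algorithm~\ref{alg:main} with this $G$ computes a solution $S\subseteq V\setminus G$ of the surrogate with
\[
f(G\cup S)\ge(1-1/e)\,\omega(G\cup Q)-6\eps f(T).
\]
\end{lemma}

\begin{proof}
For each $c\in\mathcal C$, mark the $L$ most expensive elements of $Q$ (all of them if $|Q|\le L$). Let $Q_0$ be the set of unmarked elements. Maximize $\sum_v\omega(v)x_v$ over $x\in[0,1]^{Q_0}$ subject to
\[
\sum_vc(v)x_v\le(1-2\eps)c(Q_0)\qquad(c\in\mathcal C).
\]
The optimum is at least $(1-2\eps)\omega(Q_0)$, and an optimal vertex has at most $L$ fractional coordinates. Let $Q_1$ be the set of its coordinates equal to $1$.

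Let $b_c$ be the least member of $\Gamma$ with $b_c\ge\tilde c(Q_1)$, and let $S$ be the output for these budgets. If $\tilde c(Q_1)=0$, then $c(S)=0$. Otherwise
\[
c(S)\le b_c\le(1+\beta)^2(1-2\eps)c(Q_0)\le(1-\eps)c(Q_0).
\]
So $S$ satisfies~\eqref{eq:surrogate}.

Each cost makes at most $L/\eps^2$ elements of $Q_1$ inadmissible. Let $Q_2$ be the set of admissible elements of $Q_1$. There are at most $3L^2/\eps^2$ marked, fractional or inadmissible elements, and each has $\omega(v)\le\eta f(T)$. Thus
\[
\omega(Q_2)\ge(1-2\eps)\omega(Q)-\eps f(T)\ge\omega(Q)-3\eps f(T).
\]
Lemma~\ref{lem:greedy} with $r=1$ gives $f(G\cup S)\ge(1-1/e-3\eps)\,\omega(G\cup Q_2)$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $\alpha\in(0,1)$ and $\eps>0$. For every monotone submodular $f$ and all independent, nonnegative, finitely supported weights, Algorithm~\ref{alg:main} finds in deterministic polynomial time a set $S$ with $\Pr[W(S)>B]\le\alpha$ and $f(S)\ge(1/2-\eps)\OPT$.
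\end{theorem}

\begin{proof}
Let $T$ be optimal and $m=E[A(R)]$. Write $Y=B-W(G^*)$, so that $E[F_R(Y)]\ge1-\alpha$.

\emph{Case 1: $q(R)>\zeta$.} By Markov's inequality, $q(v)\le K\eta\le\eps\zeta/(2K)$ for $v\in R$. We can therefore form $K/\eps$ disjoint subsets of $R$, each with a sum of $q$-values between $\eps\zeta/(2K)$ and $\eps\zeta/K$. Let $D$ be the union of the $K$ subsets of smallest $\omega$-value. Then $\omega(D)\le\eps f(T)$.

If each of these $K$ subsets contains a jump, then $W(D)>B$. Hence
\[
\Pr[W(D)>B]\ge\big(1-e^{-\eps\zeta/(2K)}\big)^K\ge2\delta/(1-\alpha).
\]
Since $1-\alpha\le F_T(B)\le F_D(B)F_{T\setminus D}(B)$, it follows that $F_{T\setminus D}(B)\ge1-\alpha+2\delta$.

Apply Lemma~\ref{lem:run} with $G=G^*$, $Q=R\setminus D$ and the surrogate for $Q$ from Lemma~\ref{lem:additive}. The resulting set $S$ satisfies $E[\widehat F_S(Y)]\ge E[F_Q(Y)]-2\delta\ge1-\alpha$. So $G^*\cup S$ is recorded, and its value is at least $(1-1/e-7\eps)f(T)\ge f(T)/2$.

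\emph{Case 2: $q(R)\le\zeta$ and $m\ge\zeta B$.} We have $m\le2B$, since otherwise
\[
F_T(B)\le\Pr[A(R)\le B]\le4\theta/m\le2/K<1-\alpha.
\]
Also $\eta B\le\sigma/K$, so Lemma~\ref{lem:upper} applies. Let $y_0=m-2\sigma$. By~\eqref{eq:test} and $(1+\delta)(1-\eps/2)\le1$, the solutions of its surrogate satisfy
\begin{equation}\label{eq:high}
\widehat F_S(y)\ge F_R(y)\qquad(y_0\le y\le B).
\end{equation}

It remains to match $\Phi=E[F_R(Y)\mathbf 1_{Y<y_0}]$. If $\Phi=0$, nothing more is needed, so let $\Phi>0$. For $y<y_0$, inequality~\eqref{eq:bulk} gives $F_R(y)\le\Pr[A(R)\le y]\le\zeta$. We claim that some integer $b$ satisfies
\begin{equation}\label{eq:level}
\Pr[b\le Y<y_0]\,F_R(b)^{1-\beta}\ge2\Phi.
\end{equation}
Suppose not. For $u\in(0,\zeta]$, taking the least $b$ with $F_R(b)\ge u$ shows that $\Pr[Y<y_0,\ F_R(Y)\ge u]\le2\Phi u^{\beta-1}$. Integrating over $u$ gives $\Phi\le2\Phi\zeta^\beta/\beta$, which contradicts~\eqref{eq:const}.

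The integer $b$ in~\eqref{eq:level} lies in $[0,B]$ and has $0<F_R(b)\le\zeta$. Merge the surrogate of Lemma~\ref{lem:lower} for this $b$ with the previous one. Its solutions satisfy
\[
E[\widehat F_S(Y)\mathbf 1_{Y<y_0}]\ge\tfrac12\Pr[b\le Y<y_0]\,F_S(b)\ge\Phi.
\]
Together with~\eqref{eq:high}, this gives $E[\widehat F_S(Y)]\ge E[F_R(Y)]\ge1-\alpha$. Lemma~\ref{lem:run} with $G=G^*$ and $Q=R$ now shows that a set of value at least $(1-1/e-6\eps)f(T)\ge f(T)/2$ is recorded.

\emph{Case 3: $q(R)\le\zeta$ and $m<\zeta B$.} Here $E[W(R)]\le m+2Bq(R)\le3\zeta B$. Consider the iteration with $G=\emptyset$, the single cost $c(v)=E[W(v)]$, and a budget $b_c\in[\alpha B/4,\alpha B/2]$. By Markov's inequality, its output has $\Pr[W(S)>B]\le\alpha/2$, so it passes the test.

Every $v\in R$ is admissible because $\tilde c(v)/b_c\le8\eta/\alpha\le\eps^2/L$. Moreover, $\tilde c(R)/b_c\le24\zeta/\alpha\le\eps$. Lemma~\ref{lem:greedy} with $r=\eps$ gives $f(S)\ge(1-\eps)f(R)$. The set $G^*$ is feasible and is recorded as well. Since $f(G^*)+f(R)\ge f(T)$, one of the two sets has value at least $(1-\eps)f(T)/2$.
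\end{proof}

\subsection{The Matching Hardness Result}

We now show that a single chance constraint can describe the independent sets of a hypergraph, that is, the vertex sets that contain no edge. The idea is to give a weight $z$ the probability $\xi^z$ for a tiny $\xi$. The probability of exceeding $B$ is then governed by whether the sum can be exactly $B+1$.

\begin{lemma}\label{lem:encode}
Fix $k\ge2$ and $\alpha\in(0,1)$. Let $\mathcal H$ be a hypergraph whose edges are nonempty and have size at most $k$. In polynomial time one can construct a bound $B$ and independent weights, for the vertices and for one further element $v_0$, with the following property. For every vertex set $S$, the set $S\cup\{v_0\}$ is feasible if and only if $S$ is independent. The bound and all values of the weights are polynomially bounded integers.
\end{lemma}

\begin{proof}
Let the edges be $E_1,\dots,E_m$, where we may assume $m\ge1$. As in the classical reductions to subset sum~\cite{Karp}, we define numbers by their digits, using $2k-1$ positions in base $m^2+1$. For $1\le i\le m$ and $1\le j\le k$, the number $z_{ij}$ has
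\begin{itemize}
\item the digit $1$ in position $j$,
\item the digit $i$ in position $k+j$, if $j<k$,
\item the digit $m-i$ in position $k+j-1$, if $j>1$,
\end{itemize}
and zeros elsewhere. Let $Z$ have the digit $1$ in the first $k$ positions and the digit $m$ in the others, and put $B=Z-1$.

No carry occurs when the $z_{ij}$ are added over any set of pairs $(i,j)$. If such a sum equals $Z$, the first $k$ positions force exactly one pair $(i_j,j)$ for each $j$, and the remaining positions force $i_1=\dots=i_k$. Conversely, $\sum_jz_{ij}=Z$ for every $i$.

For each $i$, distribute the pairs $(i,1),\dots,(i,k)$ among the vertices of $E_i$ so that each gets at least one. Let $z_i(v)$ be the sum of the $z_{ij}$ given to $v$. Put $\xi=\alpha2^{-km-1}$ and $\rho=\xi^Z/2$. Each vertex $v$ independently selects at most one edge. It selects $E_i\ni v$ with probability $\xi^{z_i(v)}$, and its weight is then $z_i(v)$. If it selects no edge, its weight is $0$.

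If $S$ contains $E_i$, then all vertices of $E_i$ select it with probability $\xi^Z$. Thus $\Pr[W(S)>B]>\rho$. If $S$ is independent, then $W(S)$ never equals $Z$. There are at most $2^{km}$ outcomes of the selections in $S$, and an outcome of total weight $t$ has probability at most $\xi^t$. Thus $\Pr[W(S)>B]\le2^{km}\xi^{Z+1}\le\rho$.

Finally, let $W(v_0)=0$ with probability $(1-\alpha)/(1-\rho)$, which is at most $1$ because $\rho\le\alpha$. Let $W(v_0)=B+1$ otherwise. Then $S\cup\{v_0\}$ is feasible if and only if $F_S(B)\ge1-\rho$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $\alpha\in(0,1)$ and $\eps\in(0,1/2)$, it is NP-hard to approximate~\eqref{eq:problem} within $1/2+\eps$. This holds even if $f$ is linear and $B$ and all values of the weights are polynomially bounded integers.
\end{theorem}

\begin{proof}
We use the gap established by Dinur, Guruswami, Khot and Regev~\cite{DGKR}. Let $k\ge3$ and $\gamma>0$, and consider hypergraphs with edges of size at most $k$ and nonnegative vertex values that sum to $1$. It is NP-hard to distinguish those with an independent set of value at least $1-1/(k-1)-\gamma$ from those in which every independent set has value at most $\gamma$.

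Choose $k$ and $\gamma$ with $1/(k-1)+\gamma\le\eps$, apply Lemma~\ref{lem:encode}, and give $v_0$ the value $1$. In the first case $\OPT\ge2-\eps$. In the second case, a set without $v_0$ has value at most $1$, and a feasible set with $v_0$ has value at most $1+\eps$. Since $(1/2+\eps)(2-\eps)>1+\eps$, a $(1/2+\eps)$-approximation distinguishes the two cases.
\end{proof}

It is necessary to fix $\alpha$ in Theorem~\ref{thm:alg}. If the tolerance is part of the input, we can omit $v_0$ and use the tolerance $\rho$. The problem then contains the maximum independent set problem, which has no constant-factor approximation unless P${}={}$NP~\cite{Zuckerman}.

\section{Independent Weights with a Cardinality Constraint}\label{sec:card}

In Case~3 above, the greedy algorithm recovers almost all of $f(R)$ because it may spend far more than $R$ does. A bound on the number of elements removes this possibility.

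\begin{theorem}\label{thm:card}
Fix $\alpha\in(0,1)$ and $\eps>0$, and add to~\eqref{eq:problem} the constraint $|S|\le k$, where $k$ is part of the input. This problem has a deterministic polynomial-time $(\frac{e-1}{2e-1}-\eps)$-approximation. It is NP-hard to approximate within $\frac{e-1}{2e-1}+\eps$, even for weighted coverage functions.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}, recording only sets of size at most $k$. Let $T$ be optimal for the new problem, and add the constant cost $1$ to every surrogate in the analysis. Solutions of a surrogate for $Q$ then have at most $|Q|$ elements. Cases~1 and~2 therefore still give the value $(1-1/e-7\eps)f(T)$.

In Case~3, apply Lemma~\ref{lem:run} with $G=\emptyset$, $Q=R$ and the costs $1$ and $E[W(v)]$. The resulting set has $|S|\le k$ and $E[W(S)]\le3\zeta B\le\alpha B/2$, so it is recorded. So is $G^*$. Since $\omega(G^*)+\omega(R)=f(T)$, the better of the two has value at least
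\[
\max\{\omega(G^*),(1-1/e)\,\omega(R)\}-6\eps f(T)\ge\Big(\frac{e-1}{2e-1}-6\eps\Big)f(T).
\]
Rescaling $\eps$ proves the first claim.

For the second claim, fix a small $\gamma>0$. From one Boolean formula we compute two instances in polynomial time.
\begin{enumerate}
\item A coverage function $f_0\colon2^X\to[0,1]$ and an integer $k_0$. If the formula is satisfiable, some set of size $k_0$ has value $1$. Otherwise, for all $x\ge0$, every set of size $xk_0$ has value at most $1-e^{-x}+\gamma$. This is the form of Feige's theorem~\cite{Feige} proved in~\cite[Proposition~3.2]{EFS}. It is stated there for $x$ up to any given constant, and the bound is trivial once $e^{-x}\le\gamma$.
\item A graph on a nonempty vertex set $U$ and an integer $s$. If the formula is satisfiable, the graph has an independent set of size $s$. Otherwise all independent sets have size at most $\gamma s$~\cite{Zuckerman}, and in particular $1/s\le\gamma$.
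\end{enumerate}
Let $\mathcal H$ be the graph on $\{1,\dots,s\}\times U\times X$ that joins $(j,u,a)$ and $(j',u',a')$ if $j\ne j'$ and the vertices $u,u'$ are equal or adjacent. Apply Lemma~\ref{lem:encode} to $\mathcal H$, and allow $sk_0+1$ elements. For a set $S$, let $S_j$ consist of those $a\in X$ with $(j,u,a)\in S$ for some $u$. Choose a rational $c$ within $\gamma$ of $1-1/e$, and define the weighted coverage function
\[
f(S)=c\cdot\mathbf 1_{v_0\in S}+\frac1s\sum_{j=1}^sf_0(S_j).
\]

Suppose the formula is satisfiable. Take an independent set $\{u_1,\dots,u_s\}$ and a set $X^*$ of size $k_0$ with $f_0(X^*)=1$. The element $v_0$ and the triples $(j,u_j,a)$ with $a\in X^*$ form a feasible solution of value $c+1\ge2-1/e-\gamma$.

Suppose it is unsatisfiable. In a feasible set containing $v_0$, at most $\gamma s$ of the sets $S_j$ are nonempty, so its value is at most $c+\gamma$. For a set without $v_0$, the average of $|S_j|/k_0$ is at most $1+\gamma$. By concavity, its value is at most $1-e^{-1-\gamma}+\gamma$. Hence $\OPT\le1-1/e+2\gamma$. The ratio of the two bounds tends to $(e-1)/(2e-1)$ as $\gamma\to0$.
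\end{proof}

\section{Conclusion}

For every fixed tolerance, replacing deterministic weights by independent random ones lowers the approximation threshold of monotone submodular maximization from $1-1/e$ to $1/2$. With an additional cardinality constraint, it lowers the threshold to $(e-1)/(2e-1)$. Greedy selection with surrogate constraints, the approach of~\cite{DDNNS}, reaches both thresholds once the surrogates are drawn from a rich enough family. It falls short of $1-1/e-O(\eps)$ only when the optimum consists of a constant number of elements and a set of negligible expected weight.

The exponent of our running time depends on $\alpha$ and $\eps$ and is far too large for practical use. Our input model does not include continuous distributions, and our hard instances use exponentially small probabilities. It would be interesting to know whether the thresholds stay the same when all probabilities are multiples of an inverse polynomial.

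\end{document}
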